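\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{DEF}[thm]{Definition}
\numberwithin{equation}{section}

\title{Detecting Correlation in Stochastic Block Models:\\ The Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two graphs obtained by subsampling, with probability $s$, a stochastic block model with two symmetric communities, constant average degree $\lambda$ and divergence parameter $\epsilon$. We determine the computational threshold $s_*(\lambda,\epsilon)$ for testing such a pair against two independent block models, for all $\lambda>0$ and $\epsilon\in(0,1)$. When $s>s_*$, a polynomial-time test succeeds with probability $1-o(1)$. When $s<s_*$, no polynomial of degree $n^{c}$ strongly separates the two laws. The threshold is the point where the $\chi^2$-divergence between correlated and independent broadcast trees, marked with their belief propagation messages, becomes infinite. It moves from $\sqrt\alpha\approx0.582$, where $\alpha$ is Otter's constant, towards $0.421$ as the community signal grows.

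Chen, Ding, Gong and Li conjectured that the threshold is a function of the optimal accuracy of community recovery. We disprove this. The crux of the lower bound is to show that a sparse subgraph of polynomial size can be cut into bounded pieces, each of which loses as much information about the labels as it does on the tree.
\end{abstract}

\tableofcontents

\section{Introduction}

Given two unlabeled graphs, one may ask whether they are noisy copies of one network, and how their vertices correspond. For sparse correlated Erd\H{o}s--R\'enyi graphs \cite{PG11}, the computational side of these questions is governed by Otter's tree-counting constant $\alpha\approx0.338$ \cite{Otter48}. Efficient algorithms are available when the correlation exceeds $\sqrt\alpha$ \cite{MWXY24,MWXY23,GMS24}, and there is low-degree evidence of hardness below it \cite{DDL23}.

It is natural to ask how latent structure in the graphs changes this threshold. We answer this for the basic model with communities.

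\begin{DEF}[Stochastic block model]
Let $\sigma\in\{\pm1\}^n$ be uniform. Given $\sigma$, join each pair $i,j$ independently with probability $\frac\lambda n(1+\epsilon\sigma_i\sigma_j)$. The law of this graph is $\mathcal S(n,\frac\lambda n,\epsilon)$.
\end{DEF}

\begin{DEF}[Correlated stochastic block model]
Let $G\sim\mathcal S(n,\frac\lambda n,\epsilon)$. Form $A$ and $B$ independently by keeping each edge of $G$ with probability $s\in(0,1)$, and relabel $B$ by a uniform permutation. Let $\Pb$ be the law of $(A,B)$. Let $\Qb$ be the law of two independent samples from $\mathcal S(n,\frac{\lambda s}n,\epsilon)$.
\end{DEF}

The problem is to test $\Pb$ against $\Qb$. In the subcritical regime $\epsilon^2\lambda s<1$, the evidence points to the threshold $\sqrt\alpha$ \cite{CDGL24,Li25}. Chen, Ding, Gong and Li \cite{CDGL25} showed that the supercritical regime $\epsilon^2\lambda s>1$ is different: a polynomial-time test works for $s>\sqrt\alpha-\delta$, with a very small $\delta>0$. They asked for the exact threshold. They conjectured that it depends only on $\kappa$, the optimal fraction of labels recoverable from one graph.

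We identify the threshold. It is the number $s_*(\lambda,\epsilon)$ of Definition~\ref{def-threshold}, which involves only a pair of random trees.

\begin{thm}\label{thm-main}
Fix $\lambda>0$ and $\epsilon,s\in(0,1)$.
\begin{enumerate}
\item[(1)] If $s>s_*(\lambda,\epsilon)$, a randomized polynomial-time algorithm distinguishes $\Pb$ from $\Qb$ with probability $1-o(1)$.
\item[(2)] If $s<s_*(\lambda,\epsilon)$, there are $c,C>0$ such that for large $n$, every polynomial $f(A,B)$ of degree at most $n^c$ satisfies
\[
|\E_\Pb f-\E_\Qb f|\le C\sqrt{\Var_\Pb f+\Var_\Qb f}\,.
\]
That is, no such polynomial strongly separates $\Pb$ and $\Qb$.
\end{enumerate}
\end{thm}

The characterization is precise enough to decide the conjecture.

\begin{thm}\label{thm-conjecture}
There are supercritical parameters $(\lambda',\epsilon',s)$ and $(\lambda'',\epsilon'',s)$, with the same $s$ and the same $\kappa$, such that the conclusion of Theorem~\ref{thm-main}(1) holds for the first and that of Theorem~\ref{thm-main}(2) holds for the second.
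\end{thm}

\begin{remark}
Hardness is meant in the low-degree sense \cite{HS17,BAH22}; we do not prove a lower bound against all efficient algorithms. Item (2) concerns $\Pb$ and $\Qb$ themselves, with no conditioning. Its degree range matters, because the statistic of \cite{CDGL25} already has degree $\omega(\log n)$.
\end{remark}

\subsection{Other related works}

\textbf{Correlation in graphs and trees.} Ganassali, Massouli\'e and Semerjian \cite{GMS24} diagonalized the likelihood ratio of correlated Galton--Watson trees. We use the two-type version of their basis. Matching block models of logarithmic degree is studied in \cite{RS21,CR24}. The observation that known labels would allow one to count colored trees is from \cite{CDGL24,CDGL25}.

\textbf{Community recovery.} Weak recovery at mean degree $d$ is possible exactly when $\epsilon^2d>1$ \cite{MNS15,Mas14,MNS18}. Its optimal accuracy is given by the broadcast process on trees \cite{MNS16,YP22}. Our algorithm uses the uniqueness theorem of Yu and Polyanskiy \cite{YP22}, and self-avoiding walks with color coding as in \cite{AYZ95,HS17}.

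\textbf{Low-degree lower bounds.} Restricting to sparse ``admissible'' subgraphs is an idea of \cite{DDL23,CDGL24}, where the null law is Erd\H{o}s--R\'enyi. When the null has latent variables, Sohn and Wein \cite{SW25} expand in an orthonormal family that involves them, and \cite{SGSW26} obtains sharp planted-versus-planted thresholds in this way. We also start from such an expansion. We know of no earlier sharp lower bound for the present problem in the supercritical regime.

\subsection{Key challenges and innovations}

Revealing all labels would give the threshold for counting two-colored trees, which is too low. The lower bound must therefore measure, on the exponential scale, how much of each colored subgraph count is invisible. It must do so for subgraphs with up to $n^c$ edges, where local weak convergence is far too coarse.

Three ideas make this possible. First, finiteness of the $\chi^2$-divergence for one tree forces a uniform bound for trees strung along a path (Lemma~\ref{lem-path}). Second, every sparse graph consists of a \emph{frame} of small entropy with bounded trees hanging from its paths. We differentiate along the frame, and pay for this by passing to a slightly denser block model. Third, the hanging trees are dominated by a \emph{nonnegative} kernel. After that step, rough multiplicative comparisons between the graph and the tree suffice.

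For the algorithm, the difficulty identified in \cite{CDGL25} is that estimated labels interact with subgraph counts. We look only near the $n^{\zeta}$ vertices of one very large degree, for a small $\zeta$. There are so few of them that we can find the required boundary information near all of them with polynomially small error.

\subsection{Discussions and perspectives}

\underline{The critical point.} We do not treat $s=s_*$, and we have no closed form for $s_*$ in the supercritical regime.

\underline{More communities, and matching.} Our lower bound reveals the labels at a large distance. For many communities this gives away too much, and the marks should presumably come from the uninformed fixed point of belief propagation. We also leave open the threshold for recovering the permutation.

\subsection{Notation and paper organization}

We write $d=\lambda s$ and $p_{ij}=\frac dn(1+\epsilon\sigma_i\sigma_j)$. Labels are also called spins. Constants $C,c$ may change from line to line, and $C_\epsilon$ depends only on $\epsilon$.
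\begin{itemize}
\item \emph{Graphs.} A graph $S$ is identified with its edge set, and $|S|$ is its number of edges. For edge variables, $x_S=\prod_{e\in S}x_e$. A \emph{colored} graph has a sign at each vertex.
\item \emph{Forms.} For a positive semidefinite quadratic form $Q$ on an inner product space, $\|Q\|_\HS$ is the Hilbert--Schmidt norm of its operator. This norm is subadditive and monotone in $Q$. If $L$ is linear, then $\|Q\circ L\|_\HS\le\|L\|^2\|Q\|_\HS$.
\end{itemize}
Section~\ref{sec-trees} defines the threshold. Sections~\ref{sec-alg} and~\ref{sec-hard} prove the two parts of Theorem~\ref{thm-main}. Section~\ref{sec-estimates} locates the threshold and proves Theorem~\ref{thm-conjecture}. The appendices contain auxiliary proofs.

\section{Main results and discussions}\label{sec-trees}

\subsection{The threshold}

\begin{DEF}[Marked trees]
A \emph{broadcast tree} $x=(T,\sigma)$ is a Poisson$(d)$ Galton--Watson tree whose root $o$ has a uniform spin, and in which each child agrees with its parent with probability $\frac{1+\epsilon}2$. Let $T_v$ be the descendant tree of $v$, and
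\[
m_v=\lim_{R\to\infty}\E[\sigma_v\mid T_v\text{ and the spins at depth $R$ in }T_v].
\]
The \emph{marked tree} is $(T,(m_v))$, up to isomorphism. Its law is $\mu$. A function of the marked tree is called \emph{observable}.

In a \emph{correlated pair} of broadcast trees, the root is shared. Each shared vertex has Poisson$(ds)$ shared children, and Poisson$(d(1-s))$ private children in each tree. Shared vertices have one spin for both trees, and private vertices start conditionally independent broadcast trees. The joint law of the two marked trees is $\nu$.
\end{DEF}

\begin{DEF}\label{def-threshold}
Let $\chi(d,\epsilon,s)=\int\big(\frac{\mathrm d\nu}{\mathrm d\mu^{\otimes2}}\big)^2\mathrm d\mu^{\otimes2}$, with $\chi=\infty$ if there is no density. Put
\[
\alpha_*(d,\epsilon)=\sup\{s^2:\chi(d,\epsilon,s)<\infty\},\qquad s_*(\lambda,\epsilon)=\sup\{s:\chi(\lambda s,\epsilon,s)<\infty\}.
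\]
\end{DEF}

Let $\mathcal R(u)=\sum_\tau u^{|\tau|+1}$, summed over rooted colored trees. It satisfies $\mathcal R(u)=2u\exp\sum_{j\ge1}\mathcal R(u^j)/j$. Its radius of convergence is $\alpha_2\approx0.1771$, and $\mathcal R(\alpha_2)=1$. Likewise, the series for uncolored trees equals $1$ at $\alpha$; see \cite{Otter48} and \cite[Section~VII.5]{FS09}.

\begin{thm}\label{thm-location}
The function $\alpha_*$ is nonincreasing in $d$. Let $a=\frac{1-\alpha_2}{1+\alpha_2}$ and $\mathcal I=d(1-\sqrt{1-\epsilon^2})$.
\begin{enumerate}
\item[(1)] If $\epsilon^2d\le1$, then $\alpha_*=\alpha$. If $\epsilon^2d>1$, then $\alpha_2\le\alpha_*<\alpha$.
\item[(2)] For fixed $\epsilon$ and large $d$, we have $\alpha_*-\alpha_2\le C_\epsilon d^{-1/2}e^{-a\mathcal I}$.
\item[(3)] For each large $d$ and all $\epsilon$ close enough to $1$, we have $\alpha_*-\alpha_2\ge ce^{-ad}$, with an absolute $c>0$.
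\end{enumerate}
\end{thm}

Thus $s_*<\sqrt\alpha$ exactly when $\epsilon^2\lambda\sqrt\alpha>1$, in agreement with \cite{CDGL25}. Also $s_*\to\sqrt{\alpha_2}\approx0.421$ as $\lambda\to\infty$.

\subsection{Orthogonal polynomials on trees}

Condition on $T$ and on all spins at depth at least $R$. The law of the spins in a fixed ball is then determined by the messages entering the ball. As $R\to\infty$, it converges to a function of the marked tree. By reverse martingale convergence, we obtain two facts. These conditional expectations converge strongly to the projection $\Pi$ onto observables. A function is observable exactly when it is measurable with respect to this data for every $R$.

For an edge with colors $\sigma,\sigma'$, let $w(e)=\frac d2(1+\epsilon\sigma\sigma')$. For a rooted colored tree $\tau$, define
\begin{equation}\label{eq-phi}
\phi_\tau(x)=\frac1{\sqrt{\Aut(\tau)w(\tau)}}\sum_{L}(-1)^{|L|}\,w(L)\,\mathrm{emb}(\tau-L,x).
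\end{equation}
Here $L$ runs over sets of non-root leaves, $w(\tau)$ and $w(L)$ are products over the corresponding edges, and $\mathrm{emb}$ counts embeddings that preserve the root and the colors. For an operator $K$, let $\Gamma(K)=\bigoplus_{j\ge0}K^{\otimes j}$ act on the symmetric Fock space.

\begin{lemma}\label{lem-basis}
Fix the root spin. The $\phi_\tau$ with that root color and depth at most $r$ form an orthonormal basis for functions of the first $r$ generations. For a correlated pair with that root spin, $\E[\phi_\tau(x)\phi_{\tau'}(x')]=s^{|\tau|}\mathbf 1_{\tau=\tau'}$.
\end{lemma}

\begin{proof}
The subtrees at the children of the root form a Poisson process. Multiple Wiener--It\^o integrals identify its $L^2$ space with a Fock space \cite[Chapter~18]{LP17}. Suppose two such processes share a fraction $s$ of their points, and shared points have correlation operator $K$. Then the processes have correlation operator $\Gamma(sK)$, as one checks on the functionals $\prod_i(1+g(x_i))$. Now induct on $r$. Formula \eqref{eq-phi} is the iterated integral written out. Only leaves have compensator terms, since $\phi_{\tau'}$ has mean zero when $|\tau'|\ge1$.
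\end{proof}

Let $\mathbb K$ be the operator $\phi_\tau\mapsto s^{|\tau|}\phi_\tau$. Then $\chi=\|\Pi\mathbb K\Pi\|_\HS^2$.

\begin{lemma}\label{lem-monotone}
The function $\chi(d,\epsilon,s)$ is nondecreasing in $s$ and in $d$.
\end{lemma}

\begin{proof}
The operator $\mathbb K$ increases with $s$. Now let $d=\theta d'$ with $\theta<1$, and let $g$ be observable at degree $d$. On a tree of degree $d'$, let $g'$ be the average of $g$ over the root cluster obtained by keeping edges with probability $\theta$. Then $g'$ is observable. By \eqref{eq-phi}, the injective map $g\mapsto g'$ multiplies the coefficient of $\phi_\tau$ by $\theta^{|\tau|/2}$. Both $\theta^k$ and $s^k$ decrease in $k$, so by Chebyshev's sum inequality this map does not decrease the Rayleigh quotient of $\mathbb K$. Apply the max--min principle.
\end{proof}

\subsection{Trees along a path}

Let $(\sigma_1,\dots,\sigma_\ell)$ have law $\pi(\sigma)=2^{-\ell}\prod_{i<\ell}(1+\epsilon\sigma_i\sigma_{i+1})$. Take conditionally independent correlated pairs with these root spins. Define $\mu_\ell,\nu_\ell,\chi_\ell$ as before, for the two $\ell$-tuples of marked trees. The functions $\pi(\tau)^{-1/2}\prod_i\phi_{\tau_i}$, where $\pi(\tau)$ is the probability of the root colors, are orthonormal eigenfunctions of the corresponding $\mathbb K$. Again $\chi_\ell=\|\Pi\mathbb K\Pi\|^2_\HS$, so $\chi_\ell$ is left-continuous in $s$.

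Keeping only trees of depth at most $r$ gives the kernel
\begin{equation}\label{eq-Lambda}
\Lambda^r_\ell(x,x')=\sum_{\tau_1,\dots,\tau_\ell}\frac1{\pi(\tau)}\prod_is^{|\tau_i|}\phi_{\tau_i}(x_i)\phi_{\tau_i}(x'_i)\ \ge0 .
\end{equation}
By induction on $r$, the sum of $s^{|\tau|}$ over these trees is finite. So the series converges in $L^2$, and pointwise since the space is countable. It is nonnegative because it is the likelihood ratio of the first $r$ generations, with their spins.

For $R>r$, let $\Lambda_\ell^{r,R}$ be its conditional expectation, under the product law, given the first $R$ generations and only the spins of generation $R$. Then
\begin{equation}\label{eq-finite-size}
\lim_{R\to\infty}\|\Lambda_\ell^{r,R}\|_2^2\le\chi_\ell .
\end{equation}

\begin{lemma}\label{lem-path}
If $\chi<\infty$, then $s^\ell\sqrt{\chi_\ell}\le2\frac{1+\epsilon}{1-\epsilon}$ for every $\ell$.
\end{lemma}

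\begin{proof}
Let $F\ge0$ be a bounded function of two $\ell$-tuples, of norm $1$ in $L^2(\mu_\ell^{\otimes2})$. The supremum of $\int F\,\mathrm d\nu_\ell$ over such $F$ is $\sqrt{\chi_\ell}$. Let $j\to\infty$, and put $h=\lceil j/\sqrt{\log j}\rceil$ and $q=e^{-d}d^h/h!$. Then $h=o(j)$ and $q=e^{-\omega(j)}$.

Call a vertex at depth $j\ell$ special if it has $h$ children. The path to it leaves a side tree at each of its $j\ell$ ancestors; group these into $j$ blocks. For two marked trees, let $\widetilde F$ be the sum, over pairs of special vertices, of the product of $F$ over the blocks.

Keep only shared vertices that have $h$ shared children and no others. By the Mecke formula,
\[
\textstyle\int\widetilde F\,\mathrm d\nu\ge(ds)^{j\ell}\,q s^he^{-d}\,\big((1-\epsilon)\int F\,\mathrm d\nu_\ell\big)^j .
\]
In $\|\widetilde F\|_2^2$, the diagonal terms contribute at most $d^{2j\ell}q^2(1+\epsilon)^{2j}$. The other terms involve at least three special vertices and contribute at most $C^jq^3$, which is negligible. Insert these bounds in $\int\widetilde F\,\mathrm d\nu\le\sqrt\chi\,\|\widetilde F\|_2$ and take $j$th roots.
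\end{proof}

\section{Detection above the threshold}\label{sec-alg}

We prove Theorem~\ref{thm-main}(1), assuming only that $\chi(d,\epsilon,s)=\infty$. The algorithm may use constants that depend on the parameters. If $\epsilon^2d\le1$, all marks vanish \cite{EKPP00,PP10}, and the argument below applies with the variables $Z$ omitted. So assume $\epsilon^2d>1$.

\subsection{Estimating the marks}

Let $Z_v^\rho$ be $(\epsilon d)^{-\rho}$ times the sum of the spins at depth $\rho$ in $T_v$. This is the Kesten--Stigum martingale. It has a limit $Z_v$, with $\E[Z_v\mid\sigma_v]=\sigma_v$ and $\E(Z_v-Z_v^\rho)^2=O((\epsilon^2d)^{-\rho})$.

\begin{lemma}\label{lem-Z}
Let $\mathcal Z_r$ be generated by the first $r$ generations of $T$ and the $Z_v$ in generation $r$. These $\sigma$-fields increase to the observable $\sigma$-field.
\end{lemma}

\begin{proof}
Each $Z_v$ is observable, and is determined by the values at its children. By \cite[Theorem~1]{YP22}, the distributional recursion of belief propagation converges weakly to the same limit from every nontrivial symmetric channel at the leaves. Apply this to the noiseless channel and to $\sigma_v\mapsto Z_v$. We find that the $L^2$ norm of $\E[\sigma_o\mid\mathcal Z_r]=\E[m_o\mid\mathcal Z_r]$ tends to that of $m_o$. So $m_o$, and likewise each $m_v$, is measurable with respect to the limit.
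\end{proof}

Let $\rho=\lfloor c_0\log n\rfloor$ for a small constant $c_0$. In the graph $A$, let $\mathtt Z_u$ be $(\epsilon d)^{-\rho}$ times the sum of the spins at distance $\rho$ from $u$. The next lemma is proved in Appendix~\ref{app-walks}.

\begin{lemma}\label{lem-walks}
There are $c_1>0$ and a randomized polynomial-time algorithm which, given $A$ and $u\ne v$, outputs $W_{uv}$ with $\Pr(|W_{uv}-\mathtt Z_u\mathtt Z_v|>n^{-c_1})\le n^{-c_1}$. The same holds after deleting $O(\log n)$ fixed vertices.
\end{lemma}

\subsection{Construction of the statistic}

Fix a large constant $K$. By Lemma~\ref{lem-Z} and martingale convergence, we can partition the trees into finitely many \emph{types} of positive probability, with
\[
\sum_{b,b'}\frac{\nu(b,b')^2}{\mu(b)\mu(b')}\ge K .
\]
The type depends on the first $r$ generations, and on comparisons of boundedly many $Z_v$ with finitely many cut points $t$. We choose the cut points so that $\Pr(|Z_o-t|\le y)=O(y)$, which holds for almost every $t$.

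Let $\zeta>0$ be small, and let $h$ be the least integer with $h!\ge n^{1-\zeta}$. Then $h=o(\log n)$ and $q:=e^{-d}d^h/h!=n^{\zeta-1+o(1)}$.

Define the \emph{signature} of a rooted tree as follows. Require that the root has exactly $h$ children, and move to a random one. Then repeat $h$ times: require that the current vertex has exactly two children, record the type of the subtree at a random one, and move to the other. The signature is the recorded list. If a requirement fails, there is no signature.

Let $P_{\mathbf b}$ be the probability of the signature $\mathbf b$. Let $P_{\mathbf{bb}'}$ be the joint probability for a correlated pair, with independent random choices. Consider the event that all children met are shared and all choices agree. This gives a constant $c=c(d,\epsilon,s)>0$, independent of $K$, with
\[
P_{\mathbf b}\le q\prod_i2\mu(b_i),\qquad P_{\mathbf{bb}'}\ge qc^h\prod_i\nu(b_i,b'_i).
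\]
There are $n^{o(1)}$ signatures, and each has $nP_{\mathbf b}\ge1$. Put $\mathsf R_{\mathbf{bb}'}=P_{\mathbf{bb}'}/\sqrt{P_{\mathbf b}P_{\mathbf b'}}$. Taking $K=8/c^2$ gives $\|\mathsf R\|_\HS^2\ge2^h$.

A \emph{hub} of $A$ is a vertex of degree $h$. If its ball of radius $h+r+1+\rho$ is a tree, define its signature using $Z^\rho$ in place of $Z$. Let $N_{\mathbf b}(A)$ count the hubs with signature $\mathbf b$. The statistic is
\[
f=\sum_{\mathbf b,\mathbf b'}\mathsf R_{\mathbf{bb}'}\,\frac{N_{\mathbf b}(A)-nP_{\mathbf b}}{\sqrt{nP_{\mathbf b}}}\cdot\frac{N_{\mathbf b'}(B)-nP_{\mathbf b'}}{\sqrt{nP_{\mathbf b'}}}.
\]

\subsection{Estimation of the moments}

First replace the vertices by a Poisson$(n)$ number of independent correlated pairs. The normalized counts in each graph are then orthonormal, with cross-covariance $\mathsf R$, so $\|\mathsf R\|_{\rm op}\le1$. Hence $\E f=\|\mathsf R\|^2_\HS$. Expanding in cumulants,
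\[
\Var f=\|\mathsf R\|_\HS^2+\tr(\mathsf R\mathsf R^\top)^2+\sum_{\mathbf b,\mathbf b'}\mathsf R_{\mathbf{bb}'}^2\frac{P_{\mathbf{bb}'}}{nP_{\mathbf b}P_{\mathbf b'}}\le3\|\mathsf R\|^2_\HS .
\]
For two independent collections, the mean is $0$ and the variance is $\|\mathsf R\|^2_\HS$.

In the graph, the first two moments involve $j\le4$ distinct vertices at a time, each a hub of $A$ or $B$. This event has probability $n^{j(\zeta-1)+o(1)}$, and Poisson approximation of the relevant degrees has relative error $n^{-1+o(1)}$. Given the event, the balls have expected size at most $n^{1/100}$ when $c_0$ is small. The usual exploration therefore couples them with independent trees, with error $n^{-c_2}$ (as in \cite[Section~4]{MNS15}). By the choice of cut points, replacing $Z^\rho$ by $Z$ also costs $n^{-c_2}$. Here $c_2>0$ does not depend on $\zeta$.

So the first two moments differ from their Poisson values by at most $n^{4\zeta-c_2+o(1)}=o(1)$. By Chebyshev's inequality, the test $f>\frac12\|\mathsf R\|^2_\HS$ has error $o(1)$.

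\subsection{Approximating the statistic}

Use the first $\lfloor\log n\rfloor$ vertices as references. With high probability, all have $|\mathtt Z|\le\log n$, and at least three have $|\mathtt Z|$ above a positive constant. Choose the triple $u_1,u_2,u_3$ that maximizes $\min_{i\ne j}|W_{u_iu_j}|$. Then $|\mathtt Z_{u_i}|=n^{o(1)}$, and $\hat z=(W_{u_1u_2}W_{u_1u_3}/W_{u_2u_3})^{1/2}$ equals $|\mathtt Z_{u_1}|$ up to $n^{-c_1+o(1)}$.

For each path $v_0,\dots,v_t$ from a hub, with $1\le t\le h+r+1$, compute $W_{v_tu_1}/\hat z$ in $A-\{v_0,\dots,v_{t-1}\}$. Given $\sigma$, this graph is independent of the edges at the deleted vertices, each of which has probability at most $2d/n$. So the expected number of paths and references for which Lemma~\ref{lem-walks} fails is $n^{\zeta-c_1+o(1)}=o(1)$.

With high probability, the balls around the hubs are trees and avoid those around the references. We then obtain every required $Z^\rho_v$ within $n^{-c_1/2}$, up to one common sign. For small $\zeta$, with high probability none of them is that close to a cut point. So one of the two signs gives all signatures exactly.

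The numbers $P_{\mathbf b}$ and $P_{\mathbf{bb}'}$ can be found within $n^{-10}$ by simulating polynomially many trees of depth $O(\log n)$. We run the test for all four pairs of signs, and output $\Pb$ if any run does. Under $\Qb$, the four ideal statistics have the same law. This proves Theorem~\ref{thm-main}(1). \qed

\section{Low-degree hardness below the threshold}\label{sec-hard}

\subsection{Choice of parameters and first reductions}

Fix $s<s_1<s_2<s_*$ and put $\theta=s/s_1$. By Lemma~\ref{lem-monotone}, $\chi(\lambda s_1,\epsilon,s_2)<\infty$. In this section, broadcast trees and the objects $w,\phi_\tau,\Lambda$ have parameters $(\lambda s_1,\epsilon,s_2)$. The probabilities $p_e$ keep their meaning.

Choose $\gamma>0$ with $e^{4\gamma}s_1<s_2$. Then choose integers $M_0\ll M\ll R$, and finally a small $c>0$, in this order. By \eqref{eq-finite-size} and Lemma~\ref{lem-path}, we can take $R$ so that
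\begin{equation}\label{eq-R}
s_2^\ell\,\|\Lambda_\ell^{M,R}\|_2\le C_\epsilon\qquad(1\le\ell\le M).
\end{equation}
Let $D=n^c$ and $\delta=C_1/\log n$, for a large $C_1=C_1(\lambda,\epsilon,s)$. Call a graph \emph{admissible} if it has no cycle of length at most $M$, and every subgraph $H$ has $|H|\le(1+\delta)|V(H)|$. Let $\mathcal T$ act on multilinear polynomials by deleting the monomials $A_S$ with $S$ inadmissible. Let $\xi=\sum_i\sigma_i$.

The next two lemmas are proved in Appendices~\ref{app-truncation} and~\ref{app-imbalance}. In the first, the permutation is the identity.

\begin{lemma}\label{lem-truncation}
For every $\sigma$, and all $F(A)$ and $f(A,B)$ of degree at most $D$,
\[
\E[(\mathcal TF)^2\mid\sigma]\le C\,\E[F^2\mid\sigma],\qquad\E_\Pb[(\mathcal T\otimes\mathcal T)f\mid\sigma]^2\le C\,\E_\Pb[f^2\mid\sigma].
\]
\end{lemma}

\begin{lemma}\label{lem-imbalance}
If $F(A)$ has degree at most $D$, then $\E[F^2\mid\xi]\le C\,\E F^2$ whenever $|\xi|\le2\sqrt n$.
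\end{lemma}

Let $V$ be the space of relabeling-invariant polynomials $F(A)$ of degree at most $D$ with $\mathcal TF=F$. Give it the norm $\|F\|^2=\E F^2$. Put
\[
a_\sigma(S)=p_S\,\big(\partial_SF(p)\big)^2 .
\]
Given $\sigma$, the products of standardized edge variables are orthonormal. By Taylor's formula, $a_\sigma(S)$ is $1+o(1)$ times the square of the coefficient $\widehat F_\sigma(S)$ in this basis. It vanishes unless $S$ is admissible.

\begin{proposition}\label{prop-HS}
Let $\sigma$ have $\xi=\xi_0$, where $|\xi_0|\le\sqrt n$. For $0\le k\le D$, the form $\mathcal K_k(F)=s^k\sum_{|S|=k}a_\sigma(S)$ on $V$ satisfies $\|\mathcal K_k\|_\HS\le C(k+1)^Ce^{-\gamma k}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main}(2)]
Averaging over relabelings of $A$ and of $B$ preserves means and reduces variances. So we may take $f$ to be multilinear and invariant, with $\E_\Qb f=0$, and the permutation to be the identity. Since $\Pr(|\xi|\le\sqrt n)>\frac12$, some $\sigma$ with $|\xi|\le\sqrt n$ has $\E_\Pb[(f-\E_\Pb f)^2\mid\sigma]\le2\Var_\Pb f$.

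Let $f^\circ=(\mathcal T\otimes\mathcal T)f\in V\otimes V$. Since $\mathcal T1=1$, Lemma~\ref{lem-truncation} gives
\[
|\E_\Pb[f^\circ\mid\sigma]-\E_\Pb f|^2\le C\Var_\Pb f,\qquad\E_\Qb(f^\circ)^2\le C\Var_\Qb f .
\]
Given $\sigma$, the correlation of $A_e$ and $B_e$ is $\frac{s-p_e}{1-p_e}\in[0,s]$. So the form $F\mapsto\E_\Pb[F(A)F(B)\mid\sigma]$ lies between $0$ and $\sum_k\mathcal K_k$, and has bounded Hilbert--Schmidt norm. By Cauchy--Schwarz in $V\otimes V$, we get $\E_\Pb[f^\circ\mid\sigma]^2\le C\,\E_\Qb(f^\circ)^2$.
\end{proof}

It remains to prove Proposition~\ref{prop-HS}. For bounded $k$, the form has bounded rank by symmetry, and bounded operator norm by Lemma~\ref{lem-imbalance}. So we assume that $k$ exceeds a large constant.

\subsection{Frames}

Let $H$ be a colored admissible graph with $k$ edges. Let $H_0$ be the union of its components with at most $M$ vertices, which is a forest. Let $H_1$ be the rest. We choose a small set $X_0\subset V(H_1)$ so that each component of $H_1-X_0$ is a tree with at most $M$ vertices, joined to $X_0$ by one or two \emph{connecting edges}.

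Such a component is a \emph{twig} if it has one connecting edge and at most $M_0$ vertices. Otherwise it is a \emph{piece}. The \emph{spine} of a piece is the path between the ends of its connecting edges; it may be a single vertex. Let $X$ consist of $X_0$ and the twig vertices, and let $U$ be the set of spine vertices.

The \emph{frame} $\Phi$ is the graph induced on $X\cup U$, with these roles recorded, and with colors kept only on $X$. We recover $H$ from $(\Phi,H_0)$ by attaching at each $u\in U$ a rooted colored tree $\tau_u$ with at most $M$ vertices. Note that $|\Phi|\ge|U|$. The following is proved in Appendix~\ref{app-frames}.

\begin{lemma}\label{lem-frames}
The sets $X_0$ can be chosen so that the following hold.
\begin{enumerate}
\item[(1)] The number $J$ of pieces is at most $2k/M_0$.
\item[(2)] There are at most $k^Ce^{\gamma k}$ isomorphism classes of pairs $(\Phi,H_0)$.
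\item[(3)] Let $S$ be admissible with $|S|\le D$. For a copy $\Phi'\subset S$ of $\Phi$, let $j(\Phi')$ count the edges of $S\setminus\Phi'$ that meet its copy of $X$. Then $\theta^{|S|}\sum_{\Phi'}n^{-j(\Phi')/20}\le2e^{\gamma k}$.
\end{enumerate}
\end{lemma}

Fix $(\Phi,H_0)$, and let $\mathcal K'$ be its contribution to $\mathcal K_k$. Fix a placement of $\Phi$ in $[n]$. Let $\ell_i$ be the number of vertices of the $i$th spine, and let $\pi$ now be the product of the path laws on the spines.

Define a law $\mathsf P_\xi$ as follows. The spins on $X$ are the prescribed ones, those on $U$ have law $\pi$, and the others are uniform subject to the total being $\xi$. Given the spins, a graph $A^+$ has independent edges with probabilities
\[
p^+_e=p_e/t_e,\qquad t_e=n^{-1/10}\text{ if $e$ meets $X$},\qquad t_e=\theta\text{ otherwise}.
\]
Away from $X$, this is a block model of mean degree $\lambda s_1$.

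For uniform spins with total $|\xi|\le2\sqrt n$, the spins on $X\cup U$ are uniform up to a factor $1+o(1)$. With the colors on $X$ fixed, $p_\Phi$ is proportional to $\pi$ up to factors $C_\epsilon^J$, which come from the connecting edges. So there is a number $\mathsf N$ with the following property. For every nonnegative relabeling-invariant $G$, the sum $\sum_{\Phi'}p_{\Phi'}G(\Phi',\sigma)$ over correctly colored copies equals $\mathsf N\,\mathsf E_\xi G(\Phi,\cdot)$, up to a factor $2C_\epsilon^J$ in either direction. Define
\[
g(A^+)=(\mathsf N\theta^{|\Phi|})^{1/2}\,(\partial_\Phi F)\big((t_eA_e^+)_e\big).
\]
The essential point is that $g$ does not depend on the spins. For $S'$ edge-disjoint from $\Phi$, its coefficients satisfy
\[
\widehat g_\sigma(S')^2=(1+o(1))\,\mathsf N\theta^{|\Phi|}\,t_{S'}p_{S'}\big(\partial_{\Phi\cup S'}F(p)\big)^2,
\]
and the others vanish. Lemmas~\ref{lem-frames}(3) and~\ref{lem-imbalance} therefore give
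\begin{equation}\label{eq-g-norm}
\mathsf E_\xi g^2\le C\,C_\epsilon^Je^{\gamma k}\|F\|^2\qquad(|\xi|\le2\sqrt n).
\end{equation}

For $\tau=(\tau_u)_{u\in U}$, put $|\tau|=\sum_u|\tau_u|$ and
\[
\Psi_\tau=\frac1{\mathcal N}\sum_\iota\prod_{e\in\tau\cup H_0}(A^+_{\iota(e)}-p^+_{\iota(e)}),\qquad
\mathcal N^2=\Aut(H_0)w(H_0)\big(\tfrac n2\big)^{\mathrm{comp}(H_0)}\prod_u\Aut(\tau_u)w(\tau_u).
\]
Here $\iota$ runs over color-preserving injections into $[n]\setminus X$ that fix $U$, and $\mathrm{comp}$ counts components. Up to a factor $1+o(1)$, this is the normalized sum of the basis functions over the copies of $\tau\cup H_0$.

By symmetry, all these copies have the same coefficient in $g$, and it depends only on $\xi$ and the colors. Also $s^k=(s_1/s_2)^k\theta^ks_2^k$. Hence
\begin{equation}\label{eq-to-Q}
\mathcal K'(F)\le C\,C_\epsilon^J\Big(\frac{s_1}{s_2}\Big)^k\mathcal Q(g),\qquad\mathcal Q(g):=\sum_\tau\frac{s_2^{|U|+|\tau|}}{\pi(\tau)}\,\mathsf E_{\xi_0}[g\Psi_\tau]^2 .
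\end{equation}
Let $y_0=k^{10R}$. Let $\mathsf P_*$ be the sum of the $\mathsf P_\xi$ over $|\xi-\xi_0|\le2y_0$.

\begin{proposition}\label{prop-local}
On functions of $A^+$, with the norm of $L^2(\mathsf P_*)$, we have $\|\mathcal Q\|_\HS\le k^CC_\epsilon^J$.
\end{proposition}

With \eqref{eq-g-norm}, \eqref{eq-to-Q} and Lemma~\ref{lem-frames}, this gives $\|\mathcal K_k\|_\HS\le k^CC_\epsilon^{2k/M_0}e^{2\gamma k}(s_1/s_2)^k$. For large $M_0$, Proposition~\ref{prop-HS} follows. We prove Proposition~\ref{prop-local} in the next two subsections.

\subsection{A local expansion}

Explore $A^+-X$ from $U$. Let $Y$ be the set of vertices at distance at most $R$, and $Y^\circ$ the set at distance less than $R$. Put $O=[n]\setminus(X\cup Y)$ and $y=\max(|Y|,k)$. A pair is \emph{revealed} if it meets $Y^\circ$. Let $\mathcal F$ be generated by $\sigma$ and the revealed pairs. Given $\mathcal F$, the other pairs are independent with their original laws.

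Call $u\in U$ \emph{clean} if its component in the graph of revealed edges is a tree with no other vertex of $U\cup X$. Denote this tree, with its spins, by $x_u$. A piece is clean if all its spine vertices are. Let $b$ be the number of unclean pieces. For a set $I$ of pieces, let $U_I$ be the union of their spines.

\begin{lemma}\label{lem-expansion}
Let $|\xi|\le2\sqrt n$. Always $\mathsf E_\xi[\Psi_\tau^2\mid\mathcal F]\le y^{Ck}$. On the event $y\le y_0$,
\[
\Psi_\tau=\sum_I\Theta_I\prod_{u\in U_I}\phi_{\tau_u}(x_u),\qquad\mathsf E_\xi[\Theta_I^2\mid\mathcal F]\le C\,y_0^{C|I^c|}\,n^{-(|I^c|-b)/(2M)}.
\]
Here $\Theta_I=0$ unless all pieces of $I$ are clean. It depends neither on $(\tau_u)_{u\in U_I}$ nor on the spins in $(x_u)_{u\in U_I}$. The constants $C$ do not depend on $c$.
\end{lemma}

\begin{proof}
\emph{The expansion.} On every revealed pair, split the factor $A^+-p^+$ into its two terms. In a resulting term, call $\tau_u$ \emph{ideal} if each of its edges carries $A^+$, except for some leaf edges that carry $-p^+$ and whose leaves are mapped into $O$. Call these leaves \emph{free}.

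Sum over the positions of the free leaves of all ideal trees. If $t$ of them have a given color, this replaces their factors $-p^+_e$ by $-w(e)$, and multiplies by $(N)_t/(n/2)^t$. Here $(N)_t$ is a falling factorial, and $N=\frac n2+O(\sqrt n)$ counts the vertices of that color in $O$ not used by $H_0$ or by non-ideal trees. Write
\[
\frac{(N)_t}{(n/2)^t}=\sum_i\binom ti\beta_i,\qquad\sum_i\beta_i\frac{z^i}{i!}=e^{-z}\Big(1+\frac{2z}n\Big)^N .
\]
Then $\beta_0=1$. Cauchy's estimate on $|z|=n^{2/5}$ gives $|\beta_i|\le n^{-i/3}$ for $1\le i\le2Mk$. We read $\binom ti$ as a choice of $i$ \emph{flagged} free leaves.

Call a tree \emph{irregular} if it is a non-ideal $\tau_u$, a $\tau_u$ with a flagged leaf, or a component of $H_0$ whose image meets $Y$. Assign to a term the set $I$ of clean pieces whose trees $x_u$ contain no image vertex of an irregular tree.

Fix $I$ and all data outside $I$. For $u\in U_I$, what remains is to choose the free leaves of $\tau_u$ and to embed the rest in $x_u$. These choices are unconstrained, because other ideal trees lie in other components of the revealed graph. By \eqref{eq-phi}, they sum to $\prod\phi_{\tau_u}(x_u)$. This gives the identity and the stated dependence of $\Theta_I$.

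\emph{The bound.} A \emph{pattern} specifies, outside $I$, the vertices mapped into $Y$ and their images, the choices between $A^+$ and $-p^+$, and the flags. At most $y^{C(t+|I^c|)}$ patterns have $t$ irregular trees. For one pattern, the sum over the remaining positions in $O$ is a signed count of a forest on unrevealed pairs. By orthogonality, its conditional second moment is at most the product of three numbers: its number of placements, its number of automorphisms, and $\prod p_e^+$.

The regular components of $H_0$ cancel their part of $\mathcal N$, up to a factor $1+o(1)$. The number of automorphisms is at most $\Aut(H_0)y^{Ct}$, as one sees by fixing the vertices of the irregular trees.

It remains to count the powers of $n$ in the $L^2$ norm. Root an irregular tree at a vertex mapped into $Y$ (at $u$, for $\tau_u$), and cut it at the edges carrying $-p^+$. A part that meets $Y$ contributes $O(1)$, since it has at least as many unrevealed edges as vertices in $O$. So a non-root part, together with the cut edge above it, contributes
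\[
O(n^{-1})\text{ if it meets }Y,\quad O(n^{-1/2})\text{ if it lies in $O$ and has an edge},\quad O(1)\text{ if it is one vertex of }O .
\]
Suppose all non-root parts of $\tau_u$ are of the last kind. They are then leaves, since no pair inside $O$ is revealed. The root part uses only revealed pairs, since $M<R$. So $\tau_u$ is ideal.

Thus a non-ideal $\tau_u$ gains $n^{-1/2}$. An irregular component of $H_0$ gains $n^{-1/2}$ from $\mathcal N$, and a flag gains $n^{-1/3}$. So a pattern has norm at most $Cy^{C(t+|I^c|)}n^{-t/3}$. An irregular tree excludes at most $M$ clean pieces from $I$, so $t\ge(|I^c|-b)/M$. Summing over patterns proves the bound on $\Theta_I$.

For general $y$, apply the same count directly to $\Psi_\tau$, with no flags. No pattern has a positive power of $n$, which gives $y^{Ck}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-local}}

\emph{Large balls.} If $y>t\ge y_0$, one of the first $t$ explored vertices has at least $t^{1/(2R)}$ children. This has probability at most $t\exp(-t^{1/(2R)})$. By Lemma~\ref{lem-expansion}, $\mathsf E_{\xi_0}[\Psi_\tau^2\mathbf 1_{y>y_0}]\le e^{-k^2}$. Since $\sum_\tau1/\pi(\tau)\le C^k$, the event $y>y_0$ contributes a form of trace $O(1)$. From now on, include $\mathbf 1_{y\le y_0}$ in $\Theta_I$.

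\emph{Reduction to one set $I$.} Cauchy--Schwarz over $I$ costs $2^J$. The sum over the trees outside $I$, with their weights $1/\pi$, costs $C^{|I^c|}$. Fix $I$ and these trees, and write $\Theta=\Theta_I$. It suffices to show that the form
\[
\mathcal Q_I(g)=\sum_{\tau=(\tau_u)_{u\in U_I}}\frac{s_2^{|U_I|+|\tau|}}{\pi(\tau)}\,\mathsf E_{\xi_0}\Big[g\,\Theta\prod_{u\in U_I}\phi_{\tau_u}(x_u)\Big]^2
\]
satisfies
\begin{equation}\label{eq-QI}
\|\mathcal Q_I\|_\HS\le Cy_0\,C_\epsilon^{|I|}\,n^{-|I^c|/(3M)}.
\end{equation}

\emph{Domination by a nonnegative kernel.} Extend the sum to all trees of depth at most $M$. By \eqref{eq-Lambda}, with primes denoting a second copy,
\[
\mathcal Q_I(g)\le s_2^{|U_I|}\,\mathsf E_*^{\otimes2}\Big[g\Theta\,g'\Theta'\,\mathbf 1_{\xi=\xi'=\xi_0}\prod_{i\in I}\Lambda^M_{\ell_i}\Big].
\]
The right side is a positive semidefinite form. Call the spins at depth less than $R$ in $(x_u)_{u\in U_I}$ \emph{hidden}. Let $\mathcal G$ be generated by $A^+$ and all other spins. Then $g\Theta$ is $\mathcal G$-measurable.

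Consider an atom of $\mathcal G$ that meets $\{\xi=\xi_0\}$ and has $\Theta\ne0$. Every assignment of the hidden spins has $|\xi-\xi_0|\le2y_0$. Its $\mathsf P_*$-weight is the product of $\pi$, a reciprocal binomial coefficient, $\prod_e(1-p_e^+)$, and $\prod_{e\in A^+}\frac{p_e^+}{1-p_e^+}$.

As the hidden spins vary, the second and third factors change by $\exp O(y_0n^{-1/2}+y_0kn^{-9/10})=1+o(1)$. The only edges of $A^+$ at hidden vertices are those of the $x_u$. So the last factor is proportional to $(1+o(1))\prod(1+\epsilon\sigma_v\sigma_{v'})$ over these edges. Thus the conditional law of the hidden spins is, up to $1+o(1)$, the product over the pieces of their posterior laws on the tree.

Since $\Lambda^M_\ell\ge0$, the kernel of the dominating form on $L^2(\mathcal G,\mathsf P_*)$ is bounded in absolute value by $2|\Theta\Theta'|\prod_is_2^{\ell_i}\Lambda^{M,R}_{\ell_i}$. Hence
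\begin{equation}\label{eq-kernel}
\|\mathcal Q_I\|_\HS^2\le4\,\mathsf E_*^{\otimes2}\Big[\Theta^2\Theta'^2\prod_{i\in I}\big(s_2^{\ell_i}\Lambda_{\ell_i}^{M,R}\big)^2\Big].
\end{equation}

\emph{Comparison with the tree.} Let $\mathbf x$ be a possible value of $(x_u)_{u\in U_I}$, up to isomorphism, with at most $y_0$ vertices. Let $P(\mathbf x)$ be its probability for broadcast trees with root law $\pi$. Explore from $U_I$ first. Each color has $\frac n2(1+O(n^{-1/2}))$ available vertices, so we find $\mathbf x$ with probability at most $(1+O(n^{-1/2}))^{y_0}P(\mathbf x)\le2P(\mathbf x)$.

Now explore from the other roots. To have $b$ unclean pieces, we must find at least $b/2$ edges that lead to $X$ or to vertices already found. There are at most $3y_0^2$ trials, each of probability $O(n^{-9/10})$. So this has probability at most $n^{-b/4}$. Summing Lemma~\ref{lem-expansion} over $b$ and $\xi$, we get for small $c$
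\[
\mathsf E_*\big[\Theta^2\,\mathbf 1\{(x_u)_{u\in U_I}=\mathbf x\}\big]\le Cy_0\,n^{-|I^c|/(3M)}P(\mathbf x).
\]
The law $P$ is a product over the pieces. So \eqref{eq-kernel} and \eqref{eq-R} give \eqref{eq-QI}. This completes the proof of Theorem~\ref{thm-main}(2). \qed

\section{Estimation of the threshold}\label{sec-estimates}

Monotonicity in Theorem~\ref{thm-location} is Lemma~\ref{lem-monotone}. Write $u=s^2$ and $m=m_o$.

\subsection{Proof of Item (1)}

Revealing all spins gives $\chi\le\mathcal R(u)/u$, so $\alpha_*\ge\alpha_2$. Let $L$ be the likelihood ratio of the unmarked pair $(T,T')$. By the one-type version of Lemma~\ref{lem-basis}, $\|L\|_2^2=\sum_Tu^{|T|}$, summed over rooted trees. So $\alpha_*\le\alpha$, with equality when the marks vanish.

Let $\epsilon^2d>1$ and $u=\alpha$, so that $\|L\|_2^2=1/\alpha$. Put $\psi=\E_\nu[mm'\mid T,T']$. This is nonzero, because $m\ne0$ and $\mathbb K$ is positive definite. On $\ell$-tuples, consider
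\[
F=\prod_iL(T_i,T_i')\cdot\sum_i\psi(T_i,T_i')\,m_im_i' .
\]
With $b=\alpha\|L\psi\|_2^2>0$, we have $\int F\,\mathrm d\nu_\ell=\ell b\alpha^{-\ell}$. Under $\mu_\ell$, given the unmarked trees, $|\E\,m_im_j|\le\epsilon^{|i-j|}$. So $\|F\|_2^2\le C_\epsilon\ell b\alpha^{-\ell}$, and $\alpha^\ell\chi_\ell\ge\ell b/C_\epsilon$. For large $\ell$, left-continuity shows that the conclusion of Lemma~\ref{lem-path} fails at some $u<\alpha$. Hence $\alpha_*<\alpha$. \qed

\subsection{A trace recursion}

Give the root spin the prior $\frac{1+\epsilon\sigma}2$, so that the marked tree has law $\mu_+=(1+\epsilon m)\mu$. Truncate $\mathbb K$ to trees of depth at most $r\le\infty$, and let $K_r$ be its compression to observables in this $L^2$ space. The change of prior affects forms and norms by bounded factors. So $\sup_r\tr K_r^2=\tr K_\infty^2$ equals $\chi$ up to a factor $C_\epsilon$. Put $y_j=\tr(sK_r)^{2j}$. By interlacing, $y_j\le\mathcal R(u^j)$.

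Given root spin $+$, the marked subtrees form a Poisson process of intensity $d\mu_+$. As in Lemma~\ref{lem-basis}, $K_{r+1}=\Pi\mathbf G\Pi$, where $\mathbf G$ is the direct sum of $\Gamma(sK_r)$ and its image under the spin flip. In particular, $\tr\mathbf G^{2j}=2\exp\sum_iy_{ij}/i$.

Let $h(m)=\log\frac{1+\epsilon m}{1-\epsilon m}$ and $h_0=h(1)$. The log-likelihood ratio of the root spin is $H=\sum_vh(m_v)$, summed over its children. The diagonal blocks of $1-\Pi$ multiply by the posterior probability of the opposite spin. Therefore
\[
\mathcal L:=\tr\big((1-\Pi)\mathbf G^2\big)=\tr\big(\Gamma(uK_r^2)\,e(H)\big),\qquad e(H)=\frac1{1+e^{H+h_0}}+\frac1{1+e^{H-h_0}},
\]
and
\begin{equation}\label{eq-recursion}
\tr\mathbf G^2-2\mathcal L\le\tr K_{r+1}^2\le\tr\mathbf G^2-\mathcal L .
\end{equation}
We take $u\in[\alpha_2,0.18]$ and write $a(u)=\frac{1-u}{1+u}$. The function $\Upsilon(u)=2u\exp(1+\sum_{j\ge2}\mathcal R(u^j)/j)$ is smooth there, with $\Upsilon(\alpha_2)=1$ and $\Upsilon'>0$.

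We also need the Bhattacharyya coefficient $B_v=\E[\sqrt{1-m_v^2}\mid T_v]$. It multiplies over children, and a child $v'$ contributes
\begin{equation}\label{eq-bhatt}
\E\big[\sqrt{1-\epsilon^2m_{v'}^2}\mid T_{v'}\big]\le\min\big(1,\sqrt{1-\epsilon^2}+B_{v'}\big).
\end{equation}
So one generation maps a mean $B$ to at most $\exp(-\mathcal I+dB)$. Starting from $B=0$ at a revealed boundary, we obtain
\begin{equation}\label{eq-B}
\E\sqrt{1-m^2}\le2e^{-\mathcal I}
\end{equation}
for large $d$, uniformly for $\epsilon$ bounded away from $0$.

\subsection{Proof of Item (2)}

Suppose $\chi<\infty$, and take $r=\infty$. The operator $Q=uK_\infty^2$ has norm at most $u$. By Lemma~\ref{lem-path}, its trace is at most $C_\epsilon$. We claim that
\begin{equation}\label{eq-loss-upper}
\mathcal L\le C_\epsilon d^{-1/2}e^{-a(u)\mathcal I}.
\end{equation}

We use the coherent-state representation from photon counting \cite{Gla63,Mac75}. Let $g$ be a centered complex Gaussian in $L^2(\mu_+)$ with covariance $Q$. Then $\Gamma(Q)$ is the mean of the rank-one operator of the exponential vector $e^{-\sqrt d\int g}\prod_v(1+g(x_v)/\sqrt d)$. So for a multiplication operator $F$, the trace $\tr(\Gamma(Q)F)$ is the mean of $e^{\|g\|^2}F$, where $F$ is evaluated on a Poisson process of intensity $|\sqrt d+g|^2\mu_+$.

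Let $z\ge0$ be a function with $\sup z<1/u$. Evaluating the Gaussian integral and using $Q^{-1}\ge1/u$ gives
\begin{equation}\label{eq-laplace}
\E\exp\Big(\|g\|^2-\int(1-z)|\sqrt d+g|^2\mathrm d\mu_+\Big)\le\frac{\exp(-d\int\varphi(z)\,\mathrm d\mu_+)}{\det(1-Qz)},\quad\varphi(z)=\frac{(1-u)(1-z)}{1-uz}.
\end{equation}
Put $\omega=e^{-h_0/2}$, and define $t\in(0,\frac12)$ by $e^{-th_0}=\frac{\omega+u}{1+u\omega}>u$. Take $z=e^{-th(m)}$. The determinant is then bounded below. At $m=\pm1$ we have $\varphi(z)=a(u)(1-\omega^{\pm1})$. With \eqref{eq-B}, this gives $d\int\varphi(z)\,\mathrm d\mu_+=a(u)\mathcal I+o(1)$.

Now $e(H)\le C_\epsilon e^{-tH}e^{-t|H|}$. Given $g$, tilting by $e^{-tH}=\prod_vz(x_v)$ produces the weight in \eqref{eq-laplace} and a Poisson process of intensity $z|\sqrt d+g|^2\mu_+$. Let $\Xi$ be the mass of this intensity on $\{m\ge\frac12\}$, and let $\eta>0$ be small.

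If $\Xi\ge\eta d$, the Kolmogorov--Rogozin inequality shows that $H$ lies in any unit interval with probability $O(d^{-1/2})$. So the tilted mean of $e^{-t|H|}$ is $O(d^{-1/2})$. If $\Xi<\eta d$, we insert the factor $e^{\eta d-\Xi}\ge1$. This replaces $z$ by $z\mathbf 1_{m<1/2}$ in \eqref{eq-laplace}, which increases $\int\varphi(z)\,\mathrm d\mu_+$ by a positive constant. For small $\eta$, this case is negligible. This proves \eqref{eq-loss-upper}.

For $j\ge2$, put $\Delta_j=\mathcal R(u^j)-y_j\ge0$. Interlacing gives $\Delta_j\le\frac j2u^{j-2}\Delta_2$. Together with \eqref{eq-recursion}, it also gives $\tr\mathbf G^4-\tr K_\infty^4\le4\mathcal L$. Since $u^2\tr\mathbf G^4=\mathcal R(u^2)\exp(-\sum_i\Delta_{2i}/i)$, we get
\[
\Delta_2\le4\mathcal L+\frac{\mathcal R(u^2)}{1-u^2}\Delta_2 .
\]
By convexity, $\mathcal R(u^2)\le u^2/\alpha_2<\frac15$. So $\sum_{j\ge2}\Delta_j/j\le C\mathcal L$. Now \eqref{eq-recursion} gives $y_1\ge\Upsilon(u)e^{y_1-1-C\mathcal L}-2u\mathcal L$. As $e^{y_1-1}\ge y_1\ge u$, we conclude that $\Upsilon(u)\le1+C\mathcal L$, and so $u-\alpha_2\le C\mathcal L$. This is exponentially small in $d$, so we may replace $a(u)$ by $a$ in \eqref{eq-loss-upper}. \qed

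\subsection{Proof of Item (3)}

Fix a large $d$ and let $\epsilon\to1$. Let $E$ be the set of marked trees with $H\le-\frac32h_0$. With probability at least $1-\frac1{4d}$, the tree contains an infinite binary subtree at its root. In that case, \eqref{eq-bhatt} and induction give $B_o\le4(1-\epsilon^2)\le16e^{-h_0}$. Markov's inequality for $e^{H/2}$ then gives $\Pr(E\mid\sigma_o=-)\ge1-\frac1{3d}$. Also $\Pr(E\mid\sigma_o=+)\le e^{-3h_0/2}=o(1-\epsilon)$. So $\mu_+(E)\to0$, and
\[
\langle\mathbf 1_E,K_r\mathbf 1_E\rangle\ge\langle\mathbf 1_E,K_0\mathbf 1_E\rangle\ge\tfrac{1-\epsilon}2\Pr(E\mid\sigma_o=-)^2\ge(1-\tfrac1{2d})\mu_+(E).
\]
Thus the compression $\mathsf k$ of $K_r$ to functions of $\mathbf 1_E$ is a reversible two-state Markov matrix that changes state with probability at most $\frac1{2d}$.

On $E$ we have $h(m)\le-h_0+\log2$. Let $\mathcal E$ be the event that the root has $N$ children in $E$ and $N$ outside $E$, for some $N\le d$. On $\mathcal E$ we have $H\le d\log2\le h_0$. Compressing to functions of the two counts gives $\mathcal L\ge\frac12\tr(\Gamma(u\mathsf k^2)\mathbf 1_{\mathcal E})$.

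The operator $\Gamma(u\mathsf k^2)$ is a Markov kernel. Each particle survives with probability $u$ and moves by $\mathsf k^2$, and Poisson$((1-u)d)$ new particles arrive with law $\mu_+$. Let $\mathsf q$ be the same kernel with one state. Require that all particles in $E$ survive, that no survivor changes state, and that none arrives in $E$. This shows that the diagonal entry at $(N,N)$ is at least $cu^N\mathsf q(N,N)$. Summing over the number $j$ of deaths,
\[
\sum_Nu^N\mathsf q(N,N)=\sum_{N,j}u^N\binom Nju^{N-j}(1-u)^je^{-(1-u)d}\frac{((1-u)d)^j}{j!}=\frac{e^{-a(u)d}}{1-u^2}.
\]
The terms with $N>d$ total $O(u^d)$, which is negligible. So $\mathcal L\ge ce^{-ad}$, uniformly in $r$.

By \eqref{eq-recursion}, passing from $r$ to $r+1$ maps $y_1$ to at most $\Upsilon(u)e^{y_1-1}-cue^{-ad}$. Initially $y_1\le2u<1$. If $\Upsilon(u)\le1+cue^{-ad}$, then $y_1\le1$ for all $r$, and $\chi<\infty$. \qed

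\subsection{Proof of Theorem~\ref{thm-conjecture}}

The optimal recoverable fraction is $\kappa(d,\epsilon)=\frac12+\frac12\E|m|$ \cite{MNS16,YP22}. It is continuous in $d$ on $\epsilon^2d>1$. Indeed, it is the infimum of the accuracies with a revealed boundary at finite depth. By Lemma~\ref{lem-Z}, it is also the supremum of the accuracies of randomized rules that are continuous in the data generating some $\mathcal Z_r$. Each of these accuracies is continuous in $d$.

Take $d''$ large. Take $\epsilon''$ so close to $1$ that Item (3) holds at degree $d''+1$, and that \eqref{eq-B} gives $1-\kappa(d'',\epsilon'')\le2e^{-d''}$. Let $\epsilon'=\frac12$, and choose $d'$ with $\kappa(d',\epsilon')=\kappa(d'',\epsilon'')=:\kappa$. Then $d'\to\infty$ as $d''\to\infty$.

Even if the children's spins are revealed, a tie among them leaves the root spin uniform. At $(d',\epsilon')$, Stirling's formula shows that a tie has probability at least $c(d')^{-1/2}e^{-\mathcal I}$. So $e^{-\mathcal I}\le C\sqrt{d'}\,(1-\kappa)$, and Item (2) gives
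\[
\alpha_*(d',\epsilon')-\alpha_2\le C(d')^{-(1-a)/2}e^{-ad''}.
\]
Since $a<1$, Item (3) shows that $\alpha_*(d',\epsilon')<\alpha_*(d''+1,\epsilon'')$ for large $d''$.

Choose $s^2$ strictly between these numbers, and put $\lambda'=d'/s$ and $\lambda''=d''/s$. The first model has $\chi=\infty$, so Section~\ref{sec-alg} applies. By Lemma~\ref{lem-monotone}, the second has $s<s_*(\lambda'',\epsilon'')$. \qed

\appendix

\section{Preliminary results on graphs}

\subsection{Proof of Lemma~\ref{lem-truncation}}\label{app-truncation}

Call $S'\subset S$ \emph{linked} if $|S|\le D$, the graph $S'$ is admissible, and every edge of $S\setminus S'$ lies in a minimal inadmissible subgraph of $S$. Call the vertices of $V(S)\setminus V(S')$ new. Let $x$ be $|S\setminus S'|$ minus the number of new vertices. Let $j$ count the components of $S$ that are cycles of new vertices. These cycles are \emph{short}, that is, of length at most $M$.

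Minimal inadmissible graphs are connected and have minimum degree at least $2$. So, apart from the $j$ cycles, $S\setminus S'$ splits into $P$ paths whose interior vertices are new and of degree $2$. If $b$ new vertices have degree at least $3$, then $P-b=x$ and $3b\le2P$. Hence $b\le2x$ and $P\le3x$.

The total length of these paths is at most $2x/\delta$. To see this, add the minimal inadmissible subgraphs to $S'$ one at a time, omitting the $j$ cycles. Suppose a step adds $t\ge1$ edges and $v$ vertices.
\begin{itemize}
\item If the subgraph violates the density bound, minimality gives $t>(1+\delta)v$. So $t\le(1+1/\delta)(t-v)$.
\item If it is a short cycle, then $t\le M$, and $t-v\ge1$ unless the cycle is disjoint from the current graph. That happens at most $b$ times.
\end{itemize}
Summing gives at most $(1+1/\delta+3M)x\le2x/\delta$.

Fix $(x,j)$. Given $S$, a path is determined by its first directed edge and its length, and all remaining short cycles must be removed. So there are at most $(3D^2)^{3x}$ linked $S'$. Given $S'$, choose the new vertices, and the ends and lengths of the paths. For a given $C_0=C_0(\lambda,\epsilon,s)$, large $C_1$ and small $c$, this yields
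\begin{equation}\label{eq-linked}
\sum_S(C_0/n)^{|S\setminus S'|}\le\frac{C^j}{j!}\Big(\frac{D^{O(1)}C_0^{2/\delta}}n\Big)^x\le\frac{C^j}{j!}\,n^{-x/2}.
\end{equation}

In the orthonormal basis given $\sigma$, the entry of $\mathcal T$ from $S$ to $S'\subset S$ is
\[
\prod_{e\in S\setminus S'}\sqrt{\frac{p_e}{1-p_e}}\ \sum_{S'\subset S''\subset S,\ S''\text{ admissible}}(-1)^{|S\setminus S''|}.
\]
It vanishes unless the pair is linked, since toggling an edge that lies in no minimal inadmissible subgraph preserves admissibility. Its square is at most $(C_0/n)^{|S\setminus S'|}$. By Cauchy--Schwarz, the entries with given $(x,j)$ form an operator of squared norm at most $(3D^2)^{3x}n^{-x/2}C^j/j!$. The norms have a bounded sum, which proves the first inequality.

For the second, take the Efron--Stein decomposition $f=\sum_{|S|\le D}f_S$ in the independent pairs $(A_e,B_e)$. On functions of the coordinates in $S$, the operator $\mathcal T\otimes\mathcal T$ acts as the identity in any coordinate that lies in no minimal inadmissible subgraph of $S$. So $f_S$ contributes nothing unless $\emptyset\subset S$ is linked.

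In that case, $\mathcal T\otimes\mathcal T$ is a signed sum of at most $9^{|S|}$ operators that set some variables to zero. Setting $A_e$, $B_e$ or both to zero changes the law of $(A_e,B_e)$ by $O(1/n)$ in $\chi^2$-divergence. So $f_S$ contributes at most $(C_0/n)^{|S|/2}\|f_S\|_2$. Now use Cauchy--Schwarz and \eqref{eq-linked}. \qed

\subsection{Proof of Lemma~\ref{lem-frames}}\label{app-frames}

In an admissible graph $S$, a component on $v$ vertices has cycle rank at most $1+\delta v$, and it has more than $M$ edges if it contains a cycle. So the cycle rank of $S$ is at most $2|S|/M$.

Take a rooted spanning forest of $H_1$. Put in $X_0$ the roots and the ends of the non-forest edges. Working up from the leaves, add a vertex whenever its remaining subtree has more than $M$ vertices. Finally, close $X_0$ under lowest common ancestors, which at most doubles it. Then $|X_0|\le14k/M$. Each component of $H_1-X_0$ has one edge up to $X_0$ and at most one edge down. At most $|X_0|$ components have an edge down, so $J\le|X_0|+k/M_0\le2k/M_0$.

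For (2), discard the twigs and contract the spines. The spanning forest then has at most $3k/M_0$ vertices, so with its roles and colors it has $e^{O(k/M_0)}$ choices. One non-forest edge in each component is specified by marking its ends. The at most $2\delta k$ others have $(2k)^{4\delta k}=e^{O(C_1c)k}$ choices. The spine lengths are $J$ integers with sum at most $k$. The twig multiplicities are $O_{M_0}(k/M)$ integers with sum at most $k$. The forest $H_0$ is given by $O_M(1)$ integers, each at most $k$. The product is at most $k^Ce^{\gamma k}$.

For (3), first choose the set of $j$ extra edges. The weighted number of choices is at most $\sum_j(Dn^{-1/20})^j\le2$. Next choose the copy of $X_0$ and the connecting edges of the pieces, recording which belong to pieces with a single such edge. This is a choice of at most $5k/M_0$ among $4|S|$ objects. It has at most $(1+z)^{4|S|}z^{-5k/M_0}$ outcomes, for any $z\le1$.

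After deleting the chosen edges, the components that meet $X_0$ form the part of the frame on $X$. The spine edges form a subgraph of $S$ with known odd-degree vertices, which leaves at most $2^{2|S|/M}$ choices. Take $z$ with $(1+z)^4\le\theta^{-1/2}$, and then $M_0$ and $M$ large. \qed

\section{Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem-walks}}\label{app-walks}

Choose $L=O(\log n)$ with $(\epsilon^2d)^L\ge n^2$. Let $P$ be a uniform self-avoiding path of length $L$ from $u$ to $v$ in the complete graph. Put $\eta_{ij}=\frac n{\epsilon d}\sigma_i\sigma_j(A_{ij}-p_{ij})$, and
\[
W=\E_P\prod_{e\in P}\frac n{\epsilon d}\Big(A_e-\frac dn\Big)=\sigma_u\sigma_v\sum_S\Pr(S\subset P)\,\eta_S .
\]
The $\eta_S$ are orthogonal, and $\E\eta_S^2\le(n/\epsilon^2d)^{|S|}$ for forests.

Whole paths contribute $O(1/n)$ to the squared norm. Any other $S$, with $t$ edges, consists of a path from $u$, a path from $v$, and $i$ further paths. There are at most $(t+1)^{i+1}n^{t+i}$ such sets, each with $\Pr(S\subset P)\le2(2L)^in^{-t-i}$. They contribute at most $4(2L)^{2i}(t+1)^{i+1}n^{-i}(\epsilon^2d)^{-t}$. So $W$ is within $n^{-c}$ in $L^2$ of
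\[
W^0=\sigma_u\sigma_v\sum_Sn^{-|S|}\eta_S,
\]
where $S$ runs over pairs of disjoint paths of length at most $\rho$ from $u$ and from $v$.

With probability $1-n^{-c}$, the $\rho$-balls of $u$ and $v$ are disjoint trees. In that case
\[
\mathtt Z_u\mathtt Z_v=n^{-2\rho}\sum_{P_1,P_2}\sigma_{u'}\sigma_{v'}\prod_{ij\in P_1\cup P_2}\big(\sigma_i\sigma_j(1+\eta_{ij})+\epsilon^{-1}\big),
\]
summed over disjoint paths of length $\rho$ from $u$ and $v$, with far ends $u'$ and $v'$. Expand the product. The terms that never use $\epsilon^{-1}$ give $W^0$, up to $O(\rho^2/n)$ in $L^2$.

Every other term is a multiple of $\eta_S\prod_{i\in U}\sigma_i$, where the graph $S\cup U$ has a component containing neither $u$ nor $v$. Indeed, on a path that uses $\epsilon^{-1}$, the far end of the last such edge lies in $U$. By orthogonality and the count above, these terms have total $L^2$ norm at most $C^\rho n^{-1/2}$. This is at most $n^{-c}$ when $c_0$ is small.

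Finally, we approximate $W$ by color coding. Color the vertices at random with $L+1$ colors, and sum over the colorful paths by dynamic programming. After rescaling, this is an unbiased estimator of $W$. It is bounded by $e^{L+1}$ times the same average with absolute values, whose expectation is $C^L=n^{O(1)}$. So the mean over polynomially many colorings is within $1/n$ of $W$, with probability $1-O(1/n)$. Deleting $O(\log n)$ vertices changes none of these estimates. \qed

\subsection{Proof of Lemma~\ref{lem-imbalance}}\label{app-imbalance}

The posterior weight of $\sigma$ given $A$ is proportional to $e^{-\beta\xi^2/n}\prod_{e\in A}\frac{p_e}{1-p_e}$, where $\beta=O(1)$. Let $\mathcal E$ be the event that $A$ has at least $c'n$ isolated vertices, for a small $c'>0$. Exposing untouched vertices one at a time shows that $\Pr(\mathcal E^c\mid\sigma)\le e^{-\Omega(n)}$ for every $\sigma$.

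On $\mathcal E$, condition also on the spins of the non-isolated vertices. The weight of a value $\xi$ is then a binomial coefficient times $e^{-\beta\xi^2/n}$. If $|\xi|\le2\sqrt n$, moving it by up to $\sqrt n$ towards the center of the binomial loses at most a constant factor. So $\Pr(\xi\mid A)\le Cn^{-1/2}\le C\Pr(\xi)$. By Bayes' rule, $\E[F^2\mathbf 1_{\mathcal E}\mid\xi]\le C\,\E F^2$.

The orthonormal expansion gives $\|F\|_\infty^2\le n^{O(D)}\E[F^2\mid\sigma]$ for every $\sigma$. So $\mathcal E^c$ contributes only $o(1)\,\E[F^2\mid\xi]$. \qed

\begin{thebibliography}{MWXY24}
\small

\bibitem[AYZ95]{AYZ95} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM}, 42(4):844--856, 1995.

\bibitem[BAH+22]{BAH22} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. In \emph{NeurIPS}, 2022.

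\bibitem[CR24]{CR24} S. Chai and M. Z. R\'acz. Efficient graph matching for correlated stochastic block models. In \emph{NeurIPS}, 2024.

\bibitem[CDGL24]{CDGL24} G. Chen, J. Ding, S. Gong, and Z. Li. A computational transition for detecting correlated stochastic block models by low-degree polynomials. arXiv:2409.00966.

\bibitem[CDGL25]{CDGL25} G. Chen, J. Ding, S. Gong, and Z. Li. Detecting correlation efficiently in stochastic block models: breaking Otter's threshold in the entire supercritical regime. arXiv:2503.06464.

\bibitem[DDL23]{DDL23} J. Ding, H. Du, and Z. Li. Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs. arXiv:2311.15931.

\bibitem[EKPS00]{EKPP00} W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10(2):410--433, 2000.

\bibitem[FS09]{FS09} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

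\bibitem[GMS24]{GMS24} L. Ganassali, L. Massouli\'e, and G. Semerjian. Statistical limits of correlation detection in trees. \emph{Ann. Appl. Probab.}, 34(4):3701--3734, 2024.

\bibitem[Gla63]{Gla63} R. J. Glauber. Coherent and incoherent states of the radiation field. \emph{Phys. Rev.}, 131:2766--2788, 1963.

\bibitem[HS17]{HS17} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{FOCS}, 2017.

\bibitem[LP17]{LP17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Li25]{Li25} Z. Li. Computational lower bounds for correlated random graphs via algorithmic contiguity. arXiv:2502.09832.

\bibitem[Mac75]{Mac75} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.}, 7(1):83--122, 1975.

\bibitem[MWXY23]{MWXY23} C. Mao, Y. Wu, J. Xu, and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. In \emph{STOC}, 2023.

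\bibitem[MWXY24]{MWXY24} C. Mao, Y. Wu, J. Xu, and S. H. Yu. Testing network correlation efficiently via counting trees. \emph{Ann. Statist.}, 52(6):2483--2505, 2024.

\bibitem[Mas14]{Mas14} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.

\bibitem[MNS15]{MNS15} E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162:431--461, 2015.

\bibitem[MNS16]{MNS16} E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 26(4):2211--2256, 2016.

\bibitem[MNS18]{MNS18} E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 38(3):665--708, 2018.

\bibitem[Ott48]{Otter48} R. Otter. The number of trees. \emph{Ann. of Math.}, 49(3):583--599, 1948.

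\bibitem[PG11]{PG11} P. Pedarsani and M. Grossglauser. On the privacy of anonymized networks. In \emph{KDD}, 2011.

\bibitem[PP10]{PP10} R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.}, 38(1):184--206, 2010.

\bibitem[RS21]{RS21} M. Z. R\'acz and A. Sridhar. Correlated stochastic block models: exact graph matching with applications to recovering communities. In \emph{NeurIPS}, 2021.

\bibitem[SGSW26]{SGSW26} A. Skeja, D. Guti\'errez Espinoza, F. Skerman, and A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

\bibitem[SW25]{SW25} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{STOC}, 2025.

\bibitem[YP22]{YP22} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

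\end{thebibliography}

\end{document}
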